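# OUTER APPROXIMATION IN FIXED DIMENSION NEEDS ONLY POLYLOGARITHMICALLY MANY CUTS FOR ALMOST EVERY LIPSCHITZ FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Minimizing a Lipschitz function of $n$ variables globally, to accuracy $\varepsilon$, takes of the order of $\varepsilon^{-n}$ evaluations in the worst case. It is shown here that, for fixed $n$, this cost is exceptional. We construct a random perturbation, with arbitrarily small Lipschitz constant $\sigma$, which may be added to any Lipschitz function. Given a valid Lipschitz bound $k$, the outer approximation algorithm of Mayne and Polak then finds and certifies the minimum of the sum in $(\log 1/\varepsilon)^{1+n/2+o(1)}$ expected evaluations. On a cube, for $k\ge4\sigma$, neither another such perturbation nor another deterministic certifying algorithm can lower the exponent $1+n/2$. The upper bound also holds, without perturbation, for almost every Lipschitz function on a cube in the sense of prevalence.

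## 1. INTRODUCTION

Suppose that a function $f$, known only to be Lipschitz continuous, is to be minimized over a compact set $X\subset[0,1]^n$. Mayne and Polak [1] write $f$ as the maximum of the support functions $f(y)-k\|x-y\|_\infty$ and apply outer approximation, obtaining an algorithm of the type introduced by Piyavskii [2] and Shubert [3]. It requires neither convexity nor semi-smoothness, and it certifies its answer. Its drawback, stressed in [1], is the number of cuts which accumulate.

In the worst case this cannot be helped, since every algorithm needs of the order of $\varepsilon^{-n}$ evaluations [4]. The cost of certifying the minimum of a particular function can be expressed as an integral [5,6,7], but this does not say how large the cost usually is. Much faster convergence is known for special random functions, such as Brownian motion on an interval [8,9] and smooth Gaussian fields with a non-degenerate optimum [10]. These results exploit the law of the whole objective. The purpose of this paper is to determine the typical cost when nothing but Lipschitz continuity is assumed.

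We use the model of smoothed analysis [11], which has recently been applied to local methods of continuous optimization in [12]. An adversary chooses $f$ with Lipschitz constant at most $K$. A random function $W$ with Lipschitz constant at most $\sigma\le K$ is added, and the algorithm minimizes $f+W$. The adversary knows the law of $W$ but not its realization. Let $N$ be the number of evaluations and let $L=\log(\sigma/\varepsilon)$. For $X=[0,1]^n$, $k\ge\max\{K+\sigma,4\sigma\}$ and $\varepsilon/\sigma$ sufficiently small, we prove that

$$c\,(k/\sigma)^n\,(L/\log L)^{1+n/2}\ \le\ \inf_W\sup_f\ \mathbb E N\ \le\ C\,(k/\sigma)^n\,L^{1+n/2}, \tag{1.1}$$

where $c,C>0$ depend only on $n$. At the price of a power of $\log L$, one law serves for all $\varepsilon$. It follows that the polylogarithmic rate holds for almost every Lipschitz function in the sense of [13].

The exponent can be understood by considering the $L$ dyadic scales separately. Random bumps of slope $s$, placed at every scale, separate competing minima well enough that about $(k/s)^n$ cuts suffice per scale. If the slopes of the different scales simply added up, we could afford only $s=\sigma/L$. We show that *at the minimizer* they cancel like the steps of a random walk, although the minimizer depends on the bumps and on the adversary. Hence $s=\sigma/\sqrt L$ can be afforded. Conversely, the adversary can force the slope of any perturbation to evolve as a bounded martingale, most of whose increments must be small.

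Several ingredients have precedents. Sums of bumps are used to create well-posed minima in the variational principle of Deville, Godefroy and Zizler [14], and Section 3 is a multiscale relative of the isolation lemmas of discrete optimization [15,16]. Square summability over scales of the deviations of a Lipschitz function from affine functions is classical under Lebesgue measure [17]; here it is needed under the law of a minimizer. The martingale property of the gradient of a value function is familiar from stochastic control. To our knowledge, neither bound in (1.1) was known.

In Section 2 we state the algorithm and express its cost as an integral. In Section 3 we construct a random field which isolates the minimum. In Section 4 we reduce its Lipschitz constant and obtain the upper bound. The lower bound is proved in Section 5, and the statement about almost every function in Section 6.

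## 2. THE ALGORITHM AND ITS COST

Let $Q\triangleq[0,1]^n$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The Lipschitz constant $\mathrm{Lip}(F)$ refers to $\|\cdot\|$. Logarithms are to base 2. The letters $c$ and $C$ denote positive constants which depend only on $n$ and may change from line to line; $C_q$ may also depend on $q$.

For $F\in C(Q)$ let $F^0\triangleq\min_QF$ and

$$S(F,t)\triangleq\{x\in Q\mid F(x)\le F^0+t\},\qquad I(F,\varepsilon)\triangleq\int_Q\frac{dx}{(F(x)-F^0+\varepsilon)^n}. \tag{2.1}$$

The integral is continuous in $F$ and decreasing in $\varepsilon$, and $I(wF,\varepsilon)=w^{-n}I(F,\varepsilon/w)$ for $w>0$. In particular

$$I(f+wW,\varepsilon)\le w^{-n}I(f/w+W,\varepsilon)\quad\text{for all }w\in(0,1]. \tag{2.2}$$

For finite $Y\subset Q$ let

$$\psi_Y(x)\triangleq\max\{F(y)-k\|x-y\|\mid y\in Y\}. \tag{2.3}$$

The following is Algorithm 1 of [1], with a stopping test, for minimizing $F$ over a compact set $X\subset Q$.

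**Algorithm 1**

Data: $x_0\in X$; $k\ge\mathrm{Lip}(F)$; $\varepsilon\in(0,k]$.

Step 0: Set $X_1=\{x_0\}$ and $i=1$.

Step 1: Compute a minimizer $x_i$ of $\psi_{X_i}$ over $X$.

Step 2: If $\min\{F(y)\mid y\in X_i\}-\psi_{X_i}(x_i)\le\varepsilon$, stop.

Step 3: Set $X_{i+1}=X_i\cup\{x_i\}$, increase $i$ by one and go to Step 1. □

Since $\psi_{X_i}\le F$, the best point of the final set $X_i$ is $\varepsilon$-optimal. The cardinality $N$ of this set is the number of evaluations.

Call $Y$ an *$\varepsilon$-certificate* if $\psi_Y\ge F^0-\varepsilon$ on $Q$. When $X=Q$, any set which passes the test in Step 2 is an $\varepsilon$-certificate, whether or not cuts have been dropped. More generally, suppose a deterministic algorithm uses function values to return an $\varepsilon$-optimal point for every $k$-Lipschitz function on $Q$. Its evaluation points and its output must form an $\varepsilon$-certificate $Y$. Otherwise it would fail on $\psi_Y$, which is $k$-Lipschitz and agrees with $F$ on $Y$.

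Estimates of the following kind are known [5,6,7]. We include the short proof.

**Proposition 1**

(i) If $\mathrm{Lip}(F)\le k$ and $X$ contains a minimizer of $F$ over $Q$, then $N\le(7k)^nI(F,\varepsilon)$.

(ii) If $\mathrm{Lip}(F)\le k/2$, every $\varepsilon$-certificate has at least $(k/4)^nI(F,\varepsilon)$ elements.

**Proof**

Let $\Delta(x)\triangleq F(x)-F^0+\varepsilon$.

(i) Let $x_j$ and $x_i$, $j<i$, belong to the final set, and put $d=\|x_i-x_j\|$. Then

$$kd\ge F(x_j)-\psi_{X_i}(x_i)\ge\max\{\varepsilon,F(x_j)-F^0\}.$$

Thus $\Delta(x_j)\le2kd$ and $\Delta(x_i)\le3kd$, so the balls with centres $x_i$ and radii $\Delta(x_i)/(6k)\le1/3$ are disjoint. Each meets $Q$ in a set of volume at least $(\Delta(x_i)/(6k))^n$, on which $\Delta\le7\Delta(x_i)/6$. Each therefore contributes at least $(7k)^{-n}$ to $I$.

(ii) The balls with centres $y\in Y$ and radii $\Delta(y)/k$ cover $Q$. On such a ball $\Delta\ge\Delta(y)/2$, so it contributes at most $(4/k)^n$ to $I$. □

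If $F$ has a Lipschitz gradient and an interior minimizer, $I(F,\varepsilon)$ grows at least like $\varepsilon^{-n/2}$. A random linear term therefore cannot give (1.1), and we turn to perturbations which act at all scales.

## 3. ISOLATING THE MINIMUM

Fix a smooth function $\phi:\mathbb R^n\to[0,1]$ which equals 1 for $\|x\|\le1$ and 0 for $\|x\|\ge2$. Let $r_j\triangleq2^{-j}$. For an integer $L\ge1$, let $\Pi_1,\dots,\Pi_L$ be independent Poisson processes on $\mathbb R^n$, where $\Pi_j$ has intensity $r_j^{-n}$. Define

$$b_{j,p}(x)\triangleq-r_j\,\phi\big((x-p)/r_j\big),\qquad V_j\triangleq\sum_{p\in\Pi_j}b_{j,p},\qquad V\triangleq\sum_{j=1}^LV_j. \tag{3.1}$$

Let $f\in C(Q)$ be arbitrary and let $F\triangleq f+V$. Let $x^*=x^*(F)$ be the lexicographically first minimizer of $F$ on $Q$. We use two counts:

(i) $M_j$ is the number of $p\in\Pi_j$ with $\|p-x^*\|\le3r_j$.

(ii) $\nu_j=\nu_j(F)$ is the number of dyadic cubes $r_j(z+[0,1)^n)$, $z\in\mathbb Z^n$, which meet $S(F,r_j/2)$.

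The second count is defined for all integers $j$, and $\nu_j\le2^n$ if $j\le0$. For a random variable $Z$ we write $\|Z\|_q\triangleq(\mathbb E|Z|^q)^{1/q}$.

We shall need Mecke's formula [18, Theorem 4.1]. If $\Pi$ is a Poisson process of constant intensity $\kappa$, then

$$\mathbb E\sum_{p\in\Pi}h(p,\Pi)=\kappa\int\mathbb E\,h(p,\Pi\cup\{p\})\,dp \tag{3.2}$$

for every measurable $h\ge0$, and for signed $h$ if either side is finite for $|h|$. We apply it to one process $\Pi_j$ with the others held fixed. Our sums are bounded by polynomials in the numbers of Poisson points in a bounded region, so they are integrable.

**Proposition 2**

For all $f\in C(Q)$, $1\le j\le L$ and $q\ge1$,

$$\|M_j\|_q\le C_q,\qquad\|I(F,2^{-L})\|_2\le CL. \tag{3.3}$$

**Proof**

Suppose $p$ lies in a cube counted by $\nu_j(F)$. Adding $b_{j,p}$ lowers the value at some point of $S(F,r_j/2)$ by $r_j$, and hence strictly lowers the minimum. The new minimizer must lie in the support of $b_{j,p}$. Therefore

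$$\nu_j(F)\le r_j^{-n}\int\mathbf 1\{\|x^*(F+b_{j,p})-p\|\le2r_j\}\,dp, \tag{3.4}$$

and (3.2) gives $\mathbb E\nu_j\le\mathbb EM_j$.

Define

$$B_q\triangleq\sum_{m\ge1}m^q(4m)^n\frac{7^{nm}}{m!},\qquad\mu\triangleq\max\{2^n,B_2\}.$$

We prove by induction on $j$ that $\mathbb E\nu_j\le\mu$ for all $f$ and all $L\ge j$. This holds for $j\le0$. For $j\ge1$ we may assume $L=j$, by conditioning on the finer scales and absorbing them into $f$.

Let $F'\triangleq F-V_j$, which is independent of $\Pi_j$. Suppose $M_j=m\ge1$. Since $F\le F'$ and $V_j(x^*)\ge-mr_j$, we have $x^*\in S(F',mr_j)$. Choose the integer $a\ge1$ with $2m\le2^a<4m$. Then $mr_j\le r_{j-a}/2$, so $x^*$ lies in one of at most $(4m)^n\nu_{j-a}(F')$ cubes of side $r_j$ determined by $F'$.

The concentric cube of side $7r_j$ contains at least $m$ points of $\Pi_j$. For a given cube this has probability at most $7^{nm}/m!$. The induction hypothesis now yields

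$$\mathbb P(M_j=m)\le(4m)^n\mu\,7^{nm}/m!,$$

so that $\mathbb EM_j^q\le B_q\mu$. In particular $\mathbb E\nu_j\le\mathbb EM_j\le(B_2\mu)^{1/2}\le\mu$. This completes the induction and proves the first bound.

Next, $S(F,r_j/2)\subset S(F+b_{j,p},2r_j)$, so $\nu_j(F)\le4^n\nu_{j-2}(F+b_{j,p})$ for every $p$. Multiplying (3.4) by $\nu_j(F)$ and using (3.2), we obtain

$$\|\nu_j\|_2^2\le4^n\,\mathbb E[M_j\nu_{j-2}]\le C\|\nu_{j-2}\|_2.$$

By induction, $\|\nu_j\|_2\le C$. Finally, partitioning $Q$ by the nested sets $S(F,r_j/2)$ gives

$$I(F,2^{-L})\le4^n(1+\nu_1+\dots+\nu_L),$$

which proves the second bound. □

The field $V$ thus makes the cost logarithmic, but its Lipschitz constant is not bounded. We deal with this next.

## 4. REDUCING THE LIPSCHITZ CONSTANT

We first show that the slope of $V_l$ at $x^*$ is nearly uncorrelated with any slowly varying function of the coarser scales. Let $D$ denote the partial derivative with respect to a fixed coordinate.

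**Proposition 3**

Let $G$ be a polynomial in the functions $DV_1,\dots,DV_{l-1}$. Then

$$\Big|\mathbb E\sum_{p\in\Pi_l}G(p)\,Db_{l,p}(x^*)\Big|\le r_l\,\mathbb E\sum_{p\in\Pi_l,\ \|p-x^*\|\le2r_l}|DG(p)|. \tag{4.1}$$

**Proof**

Fix the processes. Let $x_p\triangleq x^*(F+b_{l,p})$ and $m(p)\triangleq(F+b_{l,p})^0-F^0$. The function $m$ is Lipschitz, has compact support, and satisfies

$$|m(p)|\le r_l\,\mathbf 1\{\|x_p-p\|\le2r_l\}. \tag{4.2}$$

The smooth function $p'\mapsto F(x_p)+b_{l,p'}(x_p)-F^0$ majorizes $m$ and equals it at $p$. Hence $Dm(p)=-Db_{l,p}(x_p)$ wherever $m$ is differentiable. Integration by parts gives

$$\int G(p)\,Db_{l,p}(x_p)\,dp=\int m(p)\,DG(p)\,dp.$$

Multiply by $r_l^{-n}$, take expectations and bound the right side by (4.2). Since $G$ does not depend on $\Pi_l$, applying (3.2) to both sides gives (4.1). □

Let $\Lambda$ be the least non-negative number such that

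$$V(x)\le V(x^*)+\Lambda\|x-x^*\|\quad\text{for all }x\in Q. \tag{4.3}$$

**Proposition 4**

For all $f\in C(Q)$ and all even $q\ge4$, $\|\Lambda\|_q\le C_q\sqrt L$.

**Proof**

Fix $a\ge0$. For $a\le l\le L$ let

$$P_l\triangleq\sum_{a<i\le l}DV_i,\qquad T_l\triangleq P_l(x^*),\qquad Z_l\triangleq\sum_{1\le i\le l}2^{i-l}M_i.$$

By Proposition 2, $\|Z_l\|_q\le C_q$. For $l>a$ we have $|T_l-T_{l-1}|\le CM_l\le CZ_l$.

Suppose $\|x-x^*\|\le2r_l$. For $i<l$, every bump of scale $i$ whose support contains $x$ is counted by $M_i$. Thus

$$|\nabla P_{l-1}(x)|\le C\sum_{i<l}M_i/r_i\le CZ_l/r_l.$$

With $G\triangleq P_{l-1}^{\,q-1}$ it follows, for all such $x$, that

$$r_l|\nabla G(x)|\le C_q(|T_{l-1}|+Z_l)^{q-2}Z_l. \tag{4.4}$$

Now

$$T_{l-1}^{q-1}(T_l-T_{l-1})=\sum_{p\in\Pi_l}G(p)Db_{l,p}(x^*)+\sum_{p\in\Pi_l}\big(G(x^*)-G(p)\big)Db_{l,p}(x^*).$$

Only points with $\|p-x^*\|\le2r_l$ contribute, and there are at most $Z_l$ of them. By Proposition 3 and (4.4), the expectation of each sum is at most $C_q\mathbb E[(|T_{l-1}|+Z_l)^{q-2}Z_l^2]$ in absolute value. The same bound holds for the expected remainder in the first order Taylor expansion of $T_l^q$ about $T_{l-1}$. Hölder's inequality therefore gives

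$$\mathbb ET_l^q\le\mathbb ET_{l-1}^q+C_q(1+\mathbb ET_{l-1}^q)^{1-2/q}.$$

By concavity, $(1+\mathbb ET_l^q)^{2/q}$ increases by at most $C_q$ at each step. Since $T_a=0$,

$$\Big\|\sum_{a<i\le l}DV_i(x^*)\Big\|_q\le C_q\sqrt{l-a}. \tag{4.5}$$

Every interval $\{1,\dots,l\}$ is a disjoint union of dyadic blocks, at most one of each length $2^t\le L$. There are at most $L2^{-t}$ blocks of length $2^t$ in $\{1,\dots,L\}$. As $q>2$, (4.5) implies

$$\Big\|\max_l\Big|\sum_{i\le l}DV_i(x^*)\Big|\Big\|_q\le C_q\sum_{2^t\le L}(L2^{-t})^{1/q}\,2^{t/2}\le C_q\sqrt L. \tag{4.6}$$

Finally let $x\in Q$, $d\triangleq\|x-x^*\|>0$. A bump not counted by $M_j$ is non-positive and vanishes near $x^*$. Hence

$$V_j(x)-V_j(x^*)\le\begin{cases}\langle\nabla V_j(x^*),x-x^*\rangle+CM_jd^2/r_j&\text{if }r_j\ge d,\\ M_jr_j&\text{if }r_j<d.\end{cases}$$

Summing the two geometric series yields

$$\Lambda\le C\max_l\Big|\sum_{j\le l}\nabla V_j(x^*)\Big|+C\max_jM_j.$$

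The result follows from (4.6) and the bound $\|\max_jM_j\|_q\le C_qL^{1/q}$. □

We can now replace a multiple of $V$ by its least 1-Lipschitz majorant. By Proposition 4, this is unlikely to change the value at the minimizer.

**Proposition 5**

For every integer $L\ge1$ there is a random function $W_L\in C^1(Q)$, with $W_L(0)=0$ and $\mathrm{Lip}(W_L)\le1$, such that

$$\mathbb E\,I(f+W_L,2^{-L})\le CL^{1+n/2}\quad\text{for all }f\in C(Q). \tag{4.7}$$

**Proof**

Put $\varepsilon=2^{-L}$. For $A\ge1$ let $s\triangleq1/(A\sqrt L)$ and

$$\widehat W(x)\triangleq\max\{sV(y)-\|x-y\|\mid y\in Q\},\qquad x\in\mathbb R^n.$$

Then $\mathrm{Lip}(\widehat W)\le1$, and $\widehat W\ge sV$ on $Q$. Define $x^*$ and $\Lambda$ for $F=f/s+V$. If $\Lambda\le A\sqrt L$, then $\widehat W(x^*)=sV(x^*)$ by (4.3). In this case $f+\widehat W$ majorizes $f+sV$ and has the same minimum, so by (2.2)

$$I(f+\widehat W,\varepsilon)\le I(f+sV,\varepsilon)\le A^nL^{n/2}I(f/s+V,\varepsilon).$$

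Mollify $\widehat W$ with uniform error at most $\varepsilon/4$, subtract the value at 0, and call the result $W_{L,A}$. This increases the integral by a factor of at most $2^n$. Markov's inequality, Proposition 2 and Proposition 4 with $q=4n$ give

$$\mathbb P\{I(f+W_{L,A},\varepsilon)>A^{3n}L^{1+n/2}\}\le CA^{-4n}. \tag{4.8}$$

The law of $W_{L,A}$ does not depend on $f$. Take independent functions $W_{L,2^m}$ and set

$$W_L\triangleq\sum_{m\ge1}(2m^2)^{-1}W_{L,2^m}.$$

The series converges in $C^1(Q)$, and $\mathrm{Lip}(W_L)\le1$. Condition on all terms but the $m$-th and absorb them into $f$. With $t_m\triangleq(2m^2)^n8^{nm}$, (2.2) and (4.8) give

$$\mathbb P\{I(f+W_L,\varepsilon)>t_mL^{1+n/2}\}\le C\,16^{-nm}.$$

Since $\sum_mt_{m+1}16^{-nm}<\infty$, (4.7) follows. □

With independent terms, define also

$$W_\infty\triangleq\sum_{a\ge1}(2a^2)^{-1}W_{2^a}.$$

This function belongs to $C^1(Q)$, and $\mathrm{Lip}(W_\infty)\le1$. The same conditioning shows that

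$$\mathbb E\,I(f+W_\infty,2^{-2^a})\le Ca^{2n}2^{a(1+n/2)} \tag{4.9}$$

for all $f\in C(Q)$ and all $a\ge1$. We thus obtain our first main result.

**Theorem 1**

Let $0<\sigma\le K$, $k\ge K+\sigma$, $0<\varepsilon\le\sigma/4$ and $L\triangleq\log(\sigma/\varepsilon)$. There is a random function $W\in C^1(Q)$, with $|W|\le\sigma$ and $\mathrm{Lip}(W)\le\sigma$, whose law depends only on $n$, $\sigma$ and $\varepsilon$ and which has the following property. For every non-empty compact $X\subset Q$ and every $f:X\to\mathbb R$ with $\mathrm{Lip}(f)\le K$, Algorithm 1 applied to $f+W$ satisfies

$$\mathbb EN\le C(k/\sigma)^nL^{1+n/2}. \tag{4.10}$$

If the right side is multiplied by $(\log L)^{2n}$, the law may be chosen independently of $\varepsilon$.

**Proof**

Extend $f$ to $Q$ by $f(x)\triangleq\min\{f(y)+K\|x-y\|\mid y\in X\}$. Whenever $\mathrm{Lip}(W)\le\sigma\le K$, the function $f+W$ is $k$-Lipschitz and attains its minimum over $Q$ in $X$. By Proposition 1,

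$$N\le(7k/\sigma)^nI(f/\sigma+W/\sigma,2^{-L}).$$

For the first assertion take $W=\sigma W_{\lceil L\rceil}$ and use (4.7). For the second take $W=\sigma W_\infty$ and use (4.9) with $a=\lceil\log L\rceil$. □

## 5. DETERMINATION OF A LOWER BOUND

We wish to show that no perturbation gives a smaller exponent. To this end we construct one random function $f$ which is difficult for every fixed $W$.

Let $j_0\ge2$ be an integer and let $R_1\in(0,1)$. Both will be fixed in Proposition 7, and the constants appearing until then do not depend on them. For $j\ge1$ let $d_j=2^{a_j}$ be the least power of two not less than $j+j_0$, and let

$$\rho_j\triangleq R_jd_j^{-4},\qquad R_{j+1}\triangleq R_jd_j^{-10n-7}. \tag{5.1}$$

Stage $j$ uses the following random variables, which are independent of each other and of the other stages:

(i) $u_j$ is uniform in $[-R_j,R_j]^n$.

(ii) $y_j$ is uniform in $[0,\rho_j)^n$.

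(iii) $\lambda_j=2^{-i}\rho_j$ with probability $2^{-i-2}$, for $0\le i<a_j$. With the remaining probability, which exceeds $1/2$, $\lambda_j=\rho_j/d_j$; the stage is then called *dense*.

Define a lattice and a cost by

$$\Gamma_j\triangleq y_j+\lambda_j\mathbb Z^n,\qquad\gamma_j(v)\triangleq|v-u_j|^2/(2R_j).$$

If $\hat v_j$ is a point of $\Gamma_j$ nearest to $u_j$, then

$$\gamma_j(v)\ge2|v|-CR_j\ \text{ for all }v,\qquad\gamma_j(\hat v_j)+|\hat v_j|\le CR_j. \tag{5.2}$$

A *path* is a sequence $\mathbf v=(v_j)$ with $v_j\in\Gamma_j$ and $\sum_j\gamma_j(v_j)<\infty$. Its end point is $z(\mathbf v)\triangleq z_1+\sum_jv_j$, where $z_1$ is the centre of $Q$; the series converges by (5.2). Let

$$f(x)\triangleq\inf_{\mathbf v}\Big\{\sum_j\gamma_j(v_j)+\|x-z(\mathbf v)\|\Big\}. \tag{5.3}$$

Then $f$ is finite and $\mathrm{Lip}(f)\le1$. It is a measurable function of the random variables, since the infimum may be restricted to the countably many paths which eventually agree with $(\hat v_j)$.

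Now fix $W$ with $\mathrm{Lip}(W)\le1$, and extend it to $\mathbb R^n$ with the same constant. For a 1-Lipschitz function $U$ define

$$(\mathcal T_jU)(z)\triangleq\mathbb E\min\{\gamma_j(v)+U(z+v)\mid v\in\Gamma_j\}.$$

The operator $\mathcal T_j$ preserves the Lipschitz bound and does not increase uniform distances. By (5.2), $|\mathcal T_jU-U|\le CR_j$. Hence the uniform limits $U_j\triangleq\lim_{J\to\infty}\mathcal T_j\cdots\mathcal T_JW$ exist. They are non-random and 1-Lipschitz, and

$$U_j=\mathcal T_jU_{j+1},\qquad|U_j-W|\le CR_j. \tag{5.4}$$

The random set $\Gamma_j-u_j$ is independent of $u_j$. Thus $U_j$ is the convolution of a Lipschitz function with the density of $u_j$, and is continuously differentiable.

Starting from $z_1$, define successively

$$H_j(v)\triangleq\gamma_j(v)+U_{j+1}(z_j+v),\qquad z_{j+1}\triangleq z_j+v_j^*, \tag{5.5}$$

where $v_j^*$ is the lexicographically first minimizer of $H_j$ on $\Gamma_j$. The point $z_j$ depends only on the stages before $j$. The function $H_j$ depends only on these and on $u_j$.

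Let $H_j^0\triangleq\min_{\mathbb R^n}H_j$. By (5.2),

$$|v|\le H_j(v)-H_j^0+CR_j\ \text{ for all }v,\qquad|v_j^*|\le CR_j. \tag{5.6}$$

On balls of radius $CR_j$ about the origin, $\gamma_j$ and $H_j$ have Lipschitz constants bounded in terms of $n$. We measure the sharpness of the minimum of $H_j$ by

$$\theta_j\triangleq\rho_j^{-n-1}\int_{[0,\rho_j)^n}\Big(\min_{v\in y+\rho_j\mathbb Z^n}H_j(v)-H_j^0\Big)\,dy. \tag{5.7}$$

**Proposition 6**

$\mathbb E\sum_j\theta_j^2\le C$.

**Proof**

Let $p_j\triangleq\nabla U_j(z_j)$, and let $\mathbb E_j$ denote expectation given the stages before $j$. By (5.4),

$$U_j(z)\le\mathbb E_j[\gamma_j(v_j^*)+U_{j+1}(z+v_j^*)]$$

for all $z$, with equality at $z=z_j$. Both sides are differentiable, so $p_j=\mathbb E_jp_{j+1}$. Thus $(p_j)$ is a martingale with $|p_j|\le1$, whence

$$\sum_j\mathbb E|p_{j+1}-p_j|^2\le1.$$

It therefore suffices to show that

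$$\mathbb E_j\theta_j^2\le C\,\mathbb E_j|p_{j+1}-p_j|^2+Cd_j^{-2}. \tag{5.8}$$

Fix the earlier stages and $u=u_j$, and omit the index $j$ from $H,R,\rho,a,d$. For $0\le i\le a$ let $v^i(y)$ be the lexicographically first minimizer of $H$ on $y+2^{-i}\rho\mathbb Z^n$. Let $h_i(y)\triangleq H(v^i(y))-H^0$, and let $\bar h_i$ be its mean over $y\in[0,\rho)^n$. Then $\theta_j=\bar h_0/\rho$.

The function $h_i$ is Lipschitz and has period $2^{-i}\rho$ in each coordinate. Rounding a minimizer of $H$ to the lattice shows that $0\le h_i\le C_12^{-i}\rho$, with $C_1$ depending only on $n$. Hence all the points $v^i(y)$ lie in

$$\Omega\triangleq\{v\mid H(v)\le H^0+C_1\rho\}.$$

Let $\omega\triangleq\mathrm{diam}(\Omega)/R$, using the Euclidean diameter. By (5.6), $\omega\le C$.

For almost all $y$,

$$\nabla h_i(y)=\nabla U_{j+1}(z_j+v^i(y))+(v^i(y)-u)/R.$$

Let $\beta_i$ be the root mean square, over $y$, of $|\nabla U_{j+1}(z_j+v^i(y))-p_j|$. Then $\nabla h_i$ is within $\beta_i+\omega$ of a constant vector in root mean square. Its mean is zero by periodicity, so its own root mean square is at most $\beta_i+\omega$. By the Poincaré inequality for periodic functions, the mean of $|h_i-\bar h_i|$ is at most $2^{-i}\rho(\beta_i+\omega)$.

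Now $h_{i+1}$ is the minimum of $2^n$ translates of $h_i$. Therefore

$$\bar h_i-\bar h_{i+1}\le2^n2^{-i}\rho(\beta_i+\omega).$$

Summing, and using $\bar h_a\le C_1\rho/d$ and the Cauchy–Schwarz inequality, we obtain

$$\theta_j^2\le C\Big(\sum_{i<a}2^{-i}\beta_i^2+\omega^2+d^{-2}\Big). \tag{5.9}$$

By the law of $(\lambda_j,y_j)$, the mean over $u$ of the sum in (5.9) is at most $4\,\mathbb E_j|p_{j+1}-p_j|^2$.

It remains to average $\omega^2$ over $u$. Write $H_u$ for $H$, and let $v(u)$ be a minimizer of $H_u$ on $\mathbb R^n$. Let $e$ be a coordinate vector and let $\ell\triangleq\sqrt{\rho R}\le R$. For $v\in\Omega$, adding the inequalities

$$H_u(v)\le H_u(v(u+\ell e))+C_1\rho,\qquad H_{u+\ell e}(v(u+\ell e))\le H_{u+\ell e}(v)$$

gives $\langle v,e\rangle\le\langle v(u+\ell e),e\rangle+C_1\ell$. The same holds with $-e$ in place of $e$. The width of $\Omega$ in direction $e$ is thus at most

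$$\langle v(u+\ell e)-v(u-\ell e),e\rangle+2C_1\ell.$$

On integrating over $\langle u,e\rangle\in[-R,R]$, the first term cancels except on two intervals of length $2\ell$, where $|v(\cdot)|\le CR$. So the mean width is at most $C\ell$. Hence $\mathbb E_j\omega^2\le C\,\mathbb E_j\omega\le C\ell/R=Cd^{-2}$, which proves (5.8). □

We next transfer this information from $H_j$ to $f+W$.

**Proposition 7**

The numbers $j_0$ and $R_1$ can be chosen, depending only on $n$, so that with probability at least $7/8$

$$\mathrm{vol}\,S(f+W,\,2\theta_j\rho_j+C\lambda_j)\ge\rho_j^n/2\quad\text{for all }j. \tag{5.10}$$

**Proof**

Let

$$\Phi(\mathbf v)\triangleq\sum_i\gamma_i(v_i)+W(z(\mathbf v)),\qquad s_j\triangleq\sum_{i<j}\gamma_i(v_i^*).$$

Since $\mathrm{Lip}(W)\le1$, we have $f+W\ge\inf\Phi$. By (5.6), $\mathbf v^*=(v_i^*)$ is a path. By (5.2), (5.4) and (5.6), there is $C_2$, depending only on $n$, such that

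$$\Phi(\mathbf v)\ge s_j+H_j(v_j)-C_2R_{j+1},\qquad\Phi(\mathbf v^*)\le s_j+H_j(v_j^*)+C_2R_{j+1} \tag{5.11}$$

for every path $\mathbf v$ which agrees with $\mathbf v^*$ before stage $j$.

Say that stage $j$ is *tied* if some $v\in\Gamma_j$ other than $v_j^*$ satisfies $H_j(v)\le H_j(v_j^*)+2C_2R_{j+1}$. Condition on the earlier stages and on $\Gamma_j$. Since $\lambda_j\ge R_jd_j^{-5}$, (5.6) confines $v$ and $v_j^*$ to a fixed set of at most $Cd_j^{5n}$ lattice points.

For two distinct such points $v$ and $v'$, the difference $H_j(v)-H_j(v')$ is affine in $u_j$, with gradient $(v'-v)/R_j$. Its modulus is therefore at most $2C_2R_{j+1}$ with probability at most $CR_{j+1}/\lambda_j$. By (5.1), stage $j$ is tied with probability at most

$$Cd_j^{10n}\,d_j^{5}\,d_j^{-10n-7}=Cd_j^{-2}.$$

Fix $j_0$ so large that, with probability at least $7/8$, no stage is tied.

Suppose no stage is tied. Applying (5.11) at the first stage where a path differs from $\mathbf v^*$ shows that $\mathbf v^*$ minimizes $\Phi$. Hence

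$$(f+W)^0\ge\Phi(\mathbf v^*)\ge s_j+H_j^0-C_2R_{j+1}\quad\text{for all }j. \tag{5.12}$$

Let $E_j\triangleq\{v\mid H_j(v)\le H_j^0+2\theta_j\rho_j\}$. By (5.7) and Markov's inequality, $E_j$ meets $y+\rho_j\mathbb Z^n$ for at least half of the points $y\in[0,\rho_j)^n$. Thus $\mathrm{vol}\,E_j\ge\rho_j^n/2$. Since $\theta_j\le C_1$, (5.6) gives $|v|\le CR_j$ on $E_j$. Also $|z_j-z_1|\le CR_1$. We may therefore fix $R_1$ so that $z_j+E_j\subset Q$ for all $j$.

Given $v\in E_j$, use in (5.3) the path which follows $\mathbf v^*$ before stage $j$, takes a point of $\Gamma_j$ nearest to $v$, and then follows $(\hat v_i)$. Since $R_{j+1}\le\lambda_j$, this gives

$$(f+W)(z_j+v)\le s_j+H_j(v)+C\lambda_j.$$

Together with (5.12), this proves (5.10). □

We can now establish the lower bound.

**Theorem 2**

There is $\varepsilon_0>0$, depending only on $n$, with the following property. Let $\sigma>0$ and let $W$ be any random element of $C(Q)$ with $\mathrm{Lip}(W)\le\sigma$. Then there is a non-random $f$ with $\mathrm{Lip}(f)\le\sigma$ such that, with probability at least $1/2$,

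$$I(f+W,\varepsilon)\ge c\,\sigma^{-n}(L/\log L)^{1+n/2}\quad\text{for all }\varepsilon\in(0,\varepsilon_0\sigma], \tag{5.13}$$

where $L\triangleq\log(\sigma/\varepsilon)$. On this event, for these $\varepsilon$ and for $k\ge4\sigma$, every $\varepsilon$-certificate for $f+W$ has at least $c(k/\sigma)^n(L/\log L)^{1+n/2}$ elements.

**Proof**

By scaling we may assume $\sigma=1$. First fix $W$, and let $f$ be given by (5.3). For suitable $C_3$ and $J_0$, depending only on $n$, each of the following events has probability at least $7/8$:

(i) inequality (5.10) holds;

(ii) $\sum_j\theta_j^2\le C_3$;

(iii) for every $J\ge J_0$, at least $J/3$ of the first $J$ stages are dense.

These follow from Proposition 7, Proposition 6 and Hoeffding's inequality, respectively. Suppose all three hold, and let $J\ge J_0$.

At most $J/6$ stages have $\theta_j^2>6C_3/J$. After increasing $J_0$ if necessary, there are thus at least $J/7$ dense stages $j\in[\sqrt J,J]$ with $\theta_j^2\le6C_3/J$. For each of them $\lambda_j\le\rho_j/\sqrt J$, so (5.10) gives

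$$\mathrm{vol}\,S(f+W,t_j)\ge\rho_j^n/2,\qquad t_j\triangleq C\rho_j/\sqrt J.$$

The intervals $(t_j,2t_j)$ are disjoint. If $\varepsilon\le t_J$, summing over these stages yields

$$I(f+W,\varepsilon)=n\int_0^\infty\frac{\mathrm{vol}\,S(f+W,t)}{(t+\varepsilon)^{n+1}}\,dt\ge c\sum_j(\rho_j/t_j)^n\ge cJ^{1+n/2}.$$

By (5.1), $\log(1/t_J)\le CJ\log J$. For $\varepsilon\le\varepsilon_0$ we may therefore take $J=\lfloor cL/\log L\rfloor$. Hence, for every fixed $W$, (5.13) holds with probability at least $5/8$ over $f$.

Now let $W$ be random and independent of $f$. The functions $f+W$ which satisfy (5.13) form a closed subset of $C(Q)$. By Fubini's theorem, some realization of $f$ satisfies (5.13) with probability at least $1/2$ over $W$. The last assertion follows from Proposition 1(ii), since $\mathrm{Lip}(f+W)\le2\sigma\le k/2$. □

Theorems 1 and 2 together prove (1.1).

## 6. REMOVING THE PERTURBATION

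Let $\mathrm{Lip}(Q)$ be the Banach space of Lipschitz functions on $Q$, with norm $|F(0)|+\mathrm{Lip}(F)$. Following [13], a Borel subset of a Banach space is called *shy* if some compactly supported Borel probability measure vanishes on all its translates. A property holds for *almost every* element, or is *prevalent*, if it holds outside a shy set. In finite dimensions this is equivalent to holding Lebesgue almost everywhere.

In this section $X=Q$ and $L\triangleq\log(1/\varepsilon)$.

**Theorem 3**

(i) For almost every $F\in\mathrm{Lip}(Q)$, and for almost every $F\in C^1(Q)$, Algorithm 1 with any fixed positive $k\ge\mathrm{Lip}(F)$ satisfies

$$N=O\big(L^{1+n/2}(\log L)^{2n+2}\big)\quad\text{as }\varepsilon\to0. \tag{6.1}$$

(ii) There is a Borel subset of $\mathrm{Lip}(Q)$, which is not shy, on which Algorithm 1 with any fixed $k\ge2\,\mathrm{Lip}(F)$, $k>0$, satisfies

$$\liminf_{\varepsilon\to0}N\,(\log L/L)^{1+n/2}>0. \tag{6.2}$$

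Thus, for $\mathrm{Lip}(Q)$, the exponent $1+n/2$ in (i) cannot be reduced.

**Proof**

(i) Let $\mathcal A$ be the Borel set of functions $F$ such that

$$I(F,2^{-2^a})\le a^{2n+2}2^{a(1+n/2)}$$

for all sufficiently large integers $a$. By monotonicity of $I$ and Proposition 1(i), (6.1) holds on $\mathcal A$. By (4.9), Markov's inequality and the Borel–Cantelli lemma, $f+W_\infty\in\mathcal A$ almost surely, for every $f$.

The space $C^1(Q)$ is complete and separable, so the law of $W_\infty$ gives positive mass to a compact subset of it. This set is also compact in $\mathrm{Lip}(Q)$. The law conditioned on this set vanishes on every translate of the complement of $\mathcal A$, in either space.

(ii) Let $\mathcal B$ be the Borel set on which $\liminf_{\varepsilon\to0}I(F,\varepsilon)(\log L/L)^{1+n/2}>0$. By Proposition 1(ii), (6.2) holds on $\mathcal B$. Under any compactly supported probability measure on $\mathrm{Lip}(Q)$, the Lipschitz constants are bounded by some $\sigma>0$. Theorem 2 then provides a translate of $\mathcal B$ of measure at least $1/2$. Hence $\mathcal B$ is not shy. □

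If no Lipschitz constant is known, one may omit Step 2 and run copies of the algorithm with $k=2^m$, $m\ge1$, giving the $m$-th copy a fraction $2^{-m}$ of the evaluations. Some copy has a valid constant and a fixed share of the work. By Theorem 3(i), for almost every $F$ the best of the first $N$ values is then within $\exp(-N^{2/(n+2)-o(1)})$ of the global minimum, although this is no longer certified.

## 7. CONCLUSIONS

In fixed dimension, the outer approximation algorithm needs only polylogarithmically many cuts for almost every Lipschitz function, even if none are dropped. Under the hypotheses of (1.1), the best exponent attainable by a Lipschitz perturbation is $1+n/2$. The two bounds differ by a power of $\log\log(\sigma/\varepsilon)$, and we have not closed this gap.

The results have limits. The bounds grow at least exponentially with $n$, and they count evaluations rather than the work in Step 1. Theorem 1 concerns the minimum of $f+W$, not that of $f$, and Theorem 2 concerns only algorithms which certify their answers. Finally, smooth functions with interior minimizers belong to the exceptional set of Theorem 3(i), so the behaviour of the algorithm on smooth test problems is not representative of the Lipschitz class for which it was designed.
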